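# The Fractional Intervention Cover of a Causal Graph: One Experiment That Simulates All Others

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention cover of a causal graph determines all causal effects when data are unlimited. We determine how much data a cover needs in order to replace every other experiment. Fix a known causal graph $G$, with hidden confounders and finite-valued variables. We show that one randomized design, chosen in advance, can reproduce the outcome of *any* adaptive sequence of $N$ hard interventions from $(\tau(G)+o(1))N$ experimental units. The error in total variation tends to zero as $N\to\infty$, uniformly over all models on $G$. The constant $\tau(G)$ is the value of a fractional covering program, and no design has a smaller one. In fact we find the exact rate of every design, with or without a positivity margin. Adaptive data collection improves the rate by at most a factor logarithmic in $\tau(G)$. We also give bounds valid for every $N$. As consequences, we obtain the exact asymptotic sample size for estimating causal effects from a non-adaptive design, and we characterize the classes of graphs on which polynomially many samples suffice. None of these results assumes bounded degrees or bounded C-components.

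## Introduction

Experiments are often run before it is known which questions they will have to answer. A later analyst may want to estimate an effect, test a hypothesis, or search adaptively for the best intervention, and would have chosen different experiments for each purpose. A causal graph (Pearl 2009) makes it possible to serve all of these purposes at once, because different interventions share mechanisms. Kandasamy, Bhattacharyya, and Honavar (2019) made this precise for exactly known distributions. They characterized the *intervention covers* of a graph, which are the sets of interventions that identify all others. This paper asks the corresponding question about data: how many units of one fixed experiment can stand in for one unit of any experiment whatever?

### Related Work

Identification from a given collection of experiments is well understood (Shpitser and Pearl 2006; Lee, Correa, and Bareinboim 2019; Kivva et al. 2022). Akbari, Etesami, and Kiyavash (2022) study the cheapest experiments that identify one effect, and Kandasamy et al. (2019) study the fewest that identify all effects. We use the *bushes* introduced in the latter paper. These works treat distributions as known.

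The closest finite-sample work is by Acharya et al. (2018). For bounded in-degree and bounded C-components, they use $O(\log n)$ covering interventions to test and learn models on $n$ variables. Sawarni et al. (2023) use such covers to find a nearly optimal intervention. Both papers treat particular tasks, and neither determines the optimal sample size for a given graph.

We compare experiments in the sense of Blackwell (1953) and Le Cam (1964). Simulating an adaptive algorithm from logged data by rejection sampling or by queues is known as replay (Li et al. 2011; Mandel et al. 2016), and we use both devices. With hidden confounding, neither alone attains the optimal rate uniformly. One of our finite-sample constructions adapts iterated conditional resampling (Andrieu, Doucet, and Holenstein 2010) and its analysis by Andrieu, Lee, and Vihola (2018). Our lower bounds use parity models in the tradition of Shpitser and Pearl (2006).

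### Motivation

The size of a cover can be a poor guide to its cost. If an outcome has $d$ unconfounded binary parents, observation alone is a cover, yet $2^d$ separate probabilities must be estimated. In the other direction, bounds stated in terms of C-component size say little about graphs with one large component, although some of these graphs are easy. We want a quantity that gives the right answer for each graph and does not depend on the task.

### Contributions

Throughout, the graph is known, interventions are hard, and every observable variable is recorded.

1. For each fixed graph, we find the exact asymptotic rate at which any given design simulates all adaptive experiments (Theorem 1). The best rate is the fractional cover number.
2. We show that an explicit count $\lambda(G)$ approximates this number within a factor $O(1+\log\lambda)$. Even adaptive data collection cannot achieve a rate below $\lambda$ (Theorem 5).
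3. We give simulators for every $N$. Up to logarithms, they lose at most a factor $n$ in general. They lose only a polylogarithmic factor when bushes have boundedly many parents (Theorem 6).
4. We show that, as the error tends to zero, the optimal non-adaptive sample size for estimating causal effects is the classical sample size for a proportion multiplied by the fractional cover number (Theorem 7).
5. For a fixed alphabet, we show that polynomially many samples suffice to estimate the probability of any event under any intervention if and only if $\lambda$ is polynomially bounded (Corollary 8.1).

## Preliminaries

### Causal Models and Notation

A causal graph $G$ has vertices $V=\{1,\dots,n\}$ in topological order, directed edges, and bi-directed edges. Variables take values in $\Sigma=\mathbb Z_q$, where $q\ge2$. A *model* places an independent hidden variable of arbitrary range on each bi-directed edge. It gives each vertex $i$ a kernel $\kappa_i$, the law of $v_i$ given its parents and its incident hidden variables.

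For $0\le\alpha<1/q$, let $\mathcal M_\alpha$ be the class of models in which every kernel gives every value probability at least $\alpha$. Thus $\mathcal M_0$ contains all models on $G$.

For $D\subseteq V$, let $\mathrm{Pa}(D)$ be the set of parents of $D$ outside $D$. Let $C(D)$ be the set of maximal C-components of $G[D]$, that is, its connected components under bi-directed edges. Put $Q_D(v)=\mathbb E\prod_{i\in D}\kappa_i$, where the expectation is over the hidden variables. This is the law of $v_D$ when $\mathrm{Pa}(D)$ is set by intervention. The intervention $I=do(X=x)$ has distribution (Tian and Pearl 2002)

$$P_I(v)=\mathbf 1[v_X=x]\prod_{D\in C(V\setminus X)}Q_D(v).\tag{1}$$

We always write $X$ and $x$ for the targets and values of the intervention under discussion.

### Bushes

**Definition 1 (Kandasamy et al. 2019).** A nonempty set $B$ is a *bush* if $B\in C(V\setminus\mathrm{Pa}(B))$. The vertices outside $B$ that share a bi-directed edge with $B$ then form a set $A(B)\subseteq\mathrm{Pa}(B)$. A *row* is a pair $(B,p)$ consisting of a bush and an assignment $p$ to $\mathrm{Pa}(B)$. An intervention *informs* $(B,p)$ if $A(B)\subseteq X$, $B\cap X=\emptyset$, and $x$ agrees with $p$ on $X\cap \mathrm{Pa}(B)$.

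The first two conditions say that $B\in C(V\setminus X)$. Kandasamy et al. show that, for positive distributions, a set of interventions is a cover exactly when every row is informed by one of its members. We write

$$R_B=q^{|\mathrm{Pa}(B)|},\qquad \lambda=\max_{i\in V}\sum_{\text{bushes }B\ni i}R_B,\qquad K=\max\Big\{1,\ \max_{\text{bushes }B}|\mathrm{Pa}(B)|\Big\}.$$

Thus $\lambda=\lambda(G)$ is the largest number of rows through one vertex. There are at most $n\lambda$ rows, and $K\le\max\{1,\log_q\lambda\}$.

### Designs and Simulation

**Definition 2 (Design, protocol).** A *design* is a distribution $w$ on interventions. A *unit* is a pair $(I,v)$ with $I\sim w$ and $v\sim P_I$, and different units are independent. A *protocol of length $N$* makes $N$ runs. In each run it chooses an intervention $I$, possibly at random and using all earlier results, and receives a fresh sample from $P_I$. Its *transcript* lists the interventions and the samples.

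**Definition 3 (Simulation).** We say that $m$ units *simulate $N$ runs with error $\delta$* over $\mathcal M_\alpha$ if the following holds for every protocol of length $N$. There is a randomized map from the units to transcripts whose output, in every model of $\mathcal M_\alpha$, is within total variation distance $\delta$ of the true transcript. The map may not depend on the model. A rate $r$ is *achievable* if $\lceil rN\rceil$ units simulate $N$ runs with error tending to zero as $N\to\infty$.

The definition also applies when the units are gathered by an *adaptive collector*. This is a protocol of length $m$ that does not know which protocol will be simulated.

## Fractional Intervention Cover

**Overview:** We define a covering program and state that it gives the exact rate of simulation. We then reduce simulation to the problem of joining independent samples of bushes into a sample of the whole graph.

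**Definition 4 (Fractional cover).** With the convention $0^0=1$, the *coverage* of a design is

$$c_\alpha(w)=\min_{(B,p)}\ \sum_{I\text{ informs }(B,p)}w(I)\,\alpha^{|\mathrm{Pa}(B)\setminus X|}.$$

The *fractional intervention cover number* is $\tau_\alpha(G)=1/\max_w c_\alpha(w)$. Equivalently,

$$\tau_\alpha=\min\Big\{\sum_I f(I)\ :\ f\ge0,\ \sum_{I\text{ informs }(B,p)}f(I)\,\alpha^{|\mathrm{Pa}(B)\setminus X|}\ge1\text{ for every row}\Big\}.\tag{2}$$

We write $\tau=\tau_0$.

**Example 1.** For $1\to2$ without confounding, observation alone is a cover, but $\tau_\alpha=1+q(1-\alpha)$.

**Example 2.** Let $i\to i+1$ and $i\leftrightarrow i+1$ for all $i<n$. The graph is a single C-component, and its bushes are the sets $\{a,\dots,n\}$. Each intervention informs at most one row, so $\tau_\alpha=1+q(n-1)$.

**Theorem 1.** *Fix $G$, $\alpha\in[0,1/q)$ and a design $w$. Over $\mathcal M_\alpha$, the rate $r$ is achievable with $w$ if $r\,c_\alpha(w)>1$, and is not achievable if $r\,c_\alpha(w)<1$. In particular, the infimum of the rates achievable with any design is $\tau_\alpha(G)$.*

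The proof is completed in the Appendix. Applying a decision rule to the simulated transcript gives the following consequence.

**Corollary 1.1.** *Fix $G$ and $r>\tau$. One design has the following property. For every decision problem with losses in $[0,1]$ and every adaptive procedure using $N$ runs, some procedure using $\lceil rN\rceil$ units has the same risk up to $o(1)$, uniformly over models.*

**Remark 1.** For $\alpha>0$, we have $c_\alpha(w)>0$ exactly when the support of $w$ is an intervention cover. Since Theorem 1 holds for each design, it also handles costs and infeasible interventions. The infimal expected cost per simulated run is obtained from (2) by weighting the objective with the costs and deleting the infeasible variables.

### Cards

**Definition 5 (Card).** A *card* of a bush $B$ is a random word $z$, indexed by $B\cup\mathrm{Pa}(B)$ in increasing order, with law $\pi(z)=Q_B(z)/R_B$. Its letters on $\mathrm{Pa}(B)$ are *inputs* and its letters on $B$ are *outputs*.

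Every word is understood to carry the name of its bush. For a prefix $h$ containing $k$ inputs, let $\pi(h)$ be the probability that a card begins with $h$. Put $Q(h)=q^k\pi(h)$ and $F(h)=R_B/q^k$, so that

$$Q(h)F(h)=R_B\,\pi(h).\tag{3}$$

Summing out letters from right to left shows that $Q(h)=Q_D(h)$, where $D$ is the set of output positions of $h$. Hence **each input is uniform and independent of the earlier letters**. Moreover, $Q(h)$ is the product of the conditional probabilities of the outputs in $h$. We will often use the following consequence.

(∗) If a word is built by drawing each output from $\pi(\cdot\mid\text{current word})$, while inputs are supplied by any rule based on the past, then the word begins with $h$ with probability at most $Q(h)$.

Fix an intervention $I$. For $D\in C(V\setminus X)$, let $D^+$ be the member of $C(V\setminus\mathrm{Pa}(D))$ that contains $D$. Its outside bi-directed neighbors lie in $\mathrm{Pa}(D)\subseteq\mathrm{Pa}(D^+)$, so $D^+$ is a bush. Call $D^+$ the *owner* of the vertices of $D$. Let $\mathcal B$ be the set of distinct owners. It has at most $n$ members, which may overlap.

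**Definition 6 (Ideal run).** Start with an empty word for each $B\in\mathcal B$. For $i=1,\dots,n$, do the following.

1. Each $B\in\mathcal B$ containing $i$ appends a letter drawn from $\pi(\cdot\mid\text{its current word})$.
2. Set $v_i=x_i$ if $i\in X$. Otherwise let $v_i$ be the letter just appended by the owner of $i$.
3. Each $B\in\mathcal B$ with $i\in\mathrm{Pa}(B)$ appends $v_i$.

We call the positions $(B,i)$ *slots* and order them as they are filled, breaking ties in a fixed way. A tuple $\mathbf z=(z_B)_{B\in\mathcal B}$ of words is *consistent* if all its inputs obey steps 2 and 3. The ideal run produces the tuple $\mathbf z$ with probability

$$\Pi(\mathbf z)=\mathbf 1[\mathbf z\text{ is consistent}]\prod_{B\in\mathcal B}R_B\,\pi(z_B).\tag{4}$$

**Lemma 2.** *The vector $v$ produced by the ideal run has law $P_I$.*

*Proof.* Fix $v$ with $v_X=x$, and let $O_B$ be the set of vertices owned by $B$. A tuple is consistent and produces $v$ exactly when each $z_B$ agrees with $v$ on $O_B\cup\mathrm{Pa}(B)$.

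If $D^+=B$, then $\mathrm{Pa}(D)\cap B=\emptyset$. So no vertex of $B\setminus O_B$ is a parent of a vertex of $O_B$. Summing $Q_B(z_B)$ over the letters on $B\setminus O_B$, from right to left, therefore leaves $Q_{O_B}(v)$. This equals $\prod_{D:D^+=B}Q_D(v)$, because different components share no hidden variable. Now (4) gives (1). □

**Lemma 3.** *Let $c=c_0(w)>0$, let $L\ge1$ be an integer, let $0<\delta<1$, and put $\Lambda=\ln(2n\lambda/\delta)$. From $(L+O(\sqrt{L\Lambda}+\Lambda))/c$ units, one can produce $R_BL$ cards of every bush $B$, all independent, up to total variation error $\delta$. The implied constant is absolute.*

*Proof.* A unit that sets $\mathrm{Pa}(B)$ to $p$ and leaves $B$ free supplies a sample of $Q_B$ at $p$. Given the intervention, the samples supplied for different bushes are independent by (1). With $m$ units, the supply for each row is binomial with mean at least $cm$.

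Draw uniform inputs for the $R_BL$ cards of $B$, and complete each card with an unused sample of the corresponding row. The demand for each row is binomial with mean $L$. By Chernoff bounds and a union bound over the rows, supply meets demand everywhere with probability at least $1-\delta$. □

## An Algorithm That Attains the Optimal Rate

By Lemma 3, it suffices to simulate $N$ runs from $(1+o(1))R_BN$ cards of each bush. The difficulty is that bushes are interleaved.

**Example 3.** Let $1\to2\to3$ and $1\leftrightarrow3$. The bushes are $\{1,3\}$ and $\{2\}$. To simulate an observation, we read $v_1$ from a card of $\{1,3\}$ and then obtain $v_2$ from a card of $\{2\}$. But the first card may have a different input $v_2$. We could switch to another card with the same $v_1$. However, if that value has probability of order $1/N$, there may be none.

Switching cards thus fails on rare prefixes. Rejecting whole tuples is exact, but it costs $\prod_BR_B$ cards of each bush per run. Our algorithm switches cards on common prefixes. On a rare prefix it commits to one card and fits the rest of the graph around it.

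For the analysis, give each bush $s$ *pilot* cards, an infinite *main* stream of cards, and an infinite *reserve* stream, all independent.

**Definition 7 (Tame prefix, pile).** A prefix is *tame* if it contains no output, or if its part up to and including its last output begins some pilot card. Let $h$ be a tame prefix whose next position is an output. The *pile* of $h$ has one entry for each main card that begins with $h$, in stream order. If that card continues with the letter $y$, the entry is $y$ when $hy$ is tame, and is the whole card otherwise.

Given the pilot cards, all pile entries are independent, and the entries of each pile are identically distributed. To see this, start from independent piles with the appropriate laws. Build each main card from left to right, using fresh uniform inputs and, at each output, the next unused entry of the current pile. An entry that is a whole card finishes the word. This produces independent cards of law $\pi$, whose piles are the ones we started from.

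**Algorithm 1: Run($I$)**

Follow the ideal run for $I$. At an output slot of $B$ with current word $h$, repeat the following until something is accepted.

1. Remove the next entry from the pile of $h$.
2. If it is a letter $y$, accept it with probability $1/F(h)$. On acceptance, append $y$ and go to the next slot.
3. If it is a card $z$, perform a *trial* on a copy of the current state.
   - Finish the run, copying the remaining outputs of $B$ from $z$.
   - Whenever another bush needs an output after a word $h'$, remove cards from its reserve until one begins with $h'$, and use the next letter of that card.
   - If the inputs delivered to $B$ equal those of $z$, accept the trial and return its vector $v$.

Outside trials all current words are tame, so the required piles exist. To simulate a protocol, we answer its requests by successive calls to Algorithm 1.

**Claim 1.** *Given the pilot cards and all earlier calls, Algorithm 1 produces a tuple with law $\Pi$. The number of entries removed in one visit to the pile of $h$ is geometric with mean $F(h)$.*

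*Proof.* Fix the current state, with words $h_{B'}$ and $h_B=h$. Partition the ideal continuations into outcomes of two kinds:

- the next letter is $y$, where $hy$ is tame;
- the final tuple is $\mathbf z$, where the next letter of $z_B$ gives a prefix that is not tame.

One iteration accepts an outcome of the first kind with probability $\pi(y\mid h)/F(h)$. By (3), it accepts an outcome of the second kind with probability

$$\frac{\pi(z_B)}{\pi(h)}\prod_{B'\ne B}\frac{Q(z_{B'})}{Q(h_{B'})}=\frac1{F(h)}\prod_{B'\in\mathcal B}\frac{Q(z_{B'})}{Q(h_{B'})}.$$

In both cases this is $1/F(h)$ times the ideal conditional probability. Iterations use fresh entries and fresh reserve cards, so they are independent. Each succeeds with probability $1/F(h)$, and the accepted outcome has the ideal law. Induction over the slots finishes the proof. □

Let $H_B\le2q^{|B|}R_B$ be the number of prefixes of words of $B$, including the empty and the complete ones. Put $S=\sum_BR_BH_B$, summing over all bushes of $G$, and note that $S\ge3$. Fix an integer $t$ with $1\le t\le N$.

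**Claim 2.** *With probability at least $1-16NsS/t^2$, the $N$ calls use only entries from the first $R_B(N+t)$ main cards of each bush $B$.*

*Proof.* Condition on the pilot cards, and fix a pile $h$ of $B$. Write $R=R_B$ and $\pi=\pi(h)$. By Claim 1 and (∗), each call visits this pile with conditional probability at most $Q(h)$. By (3), the number of entries it removes has conditional mean at most $R\pi$. Its conditional second moment is at most $2Q(h)F(h)^2\le2R^2\pi$.

By Chebyshev's inequality for a sum of martingale differences, the total demand reaches $R\pi(N+t/2)$ with probability at most $8N/(\pi t^2)$. The supply is $\mathrm{Bin}(R(N+t),\pi)$, and it falls below the same threshold with probability at most $8N/(\pi t^2)$.

Next, $\Pr[h\text{ is tame}]\le sR\pi$. Indeed, if $h$ has no output then $\pi\ge1/R$. Otherwise, deleting the trailing inputs of $h$ multiplies its probability by at most $R$, and we take a union bound over the pilot cards.

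So $h$ causes a shortage with probability at most $16NsR/t^2$. Sum over all prefixes of all bushes. □

**Claim 3.** *With probability at least $1-NS^2/(st)$, the $N$ calls use at most $R_Bt$ reserve cards of each bush $B$.*

*Proof.* Condition on the pilot cards and the earlier calls. Fix a card $z$ of $B$ that is not tame, and let $h$ be the pile in which it would appear whole. Fix a prefix $h'$ of another bush $B'$. We show that, in one call, the expected number of trials with card $z$ that search for $h'$ is at most $R_B\pi(z)Q(h')$.

The algorithm reaches a given state at the pile of $h$ with probability at most its ideal probability, which is $Q(h)\prod_{B''\ne B}Q(h_{B''})$. By Wald's identity and (3), the expected number of trials with $z$ from that state is

$$F(h)\,\pi(z)/\pi(h)=R_B\,\pi(z)/Q(h).$$

The same identity applies to trials with any prescribed result. The factors $Q(h)$ cancel. Summing over states therefore gives at most $R_B\pi(z)$ times the probability that $B'$ reaches $h'$ in a run where all outputs of $B$ are copied from $z$. By (∗), that probability is at most $Q(h')$.

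A search for $h'$ uses $1/\pi(h')\le R_{B'}/Q(h')$ cards in expectation. Hence the expected number of reserve cards of $B'$ used in one call is at most

$$R_{B'}H_{B'}\sum_BR_B\Pr[\text{a fresh card of }B\text{ is not tame}].$$

Averaged over the pilot cards, the last probability is at most $\sum_g\pi(g)(1-\pi(g))^s\le H_B/s$, where $g$ ranges over the prefixes of $B$. So the $N$ calls use at most $NR_{B'}H_{B'}S/s$ reserve cards of $B'$ in expectation. Apply Markov's inequality and sum over $B'$. □

**Lemma 4.** *For $1\le t\le N$, a supply of $R_B(N+3t)$ independent cards of each bush simulates any protocol of length $N$, in every model, with error at most $12S^2N/t^{3/2}$.*

*Proof.* Take $s=\lceil\sqrt t\rceil\le t$, truncate the streams as in Claims 2 and 3, and abort on a shortage. By Lemma 2 and Claim 1, the untruncated simulation is exact. The two simulations differ with probability at most $(32S+S^2)N/t^{3/2}\le12S^2N/t^{3/2}$. □

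Apart from the protocol's own computation, the truncated algorithm runs in time polynomial in $N$ and $S$. For bounded alphabet, in-degree and C-component size, $S=O(n)$.

## Sample Complexity of a Causal Graph

### The Size of the Fractional Cover

Program (2) has exponentially many variables, but a direct count nearly determines its value.

**Theorem 5.** *For every $G$ and every $\alpha\in[0,1/q)$,*

$$\lambda\le\tau_\alpha\le\tau\le4K\lambda .$$

*Moreover, adaptive collectors cannot achieve any rate below $\lambda$ over $\mathcal M_\alpha$.*

*Proof.* Fix a vertex $i$ that attains $\lambda$. For any intervention, at most one bush $B\ni i$ belongs to $C(V\setminus X)$. The intervention's total weight on the rows of that bush is $(q\alpha)^{|\mathrm{Pa}(B)\setminus X|}\le1$. Summing the $\lambda$ constraints of (2) whose bush contains $i$ gives $\lambda\le\tau_\alpha$. Coverage is nondecreasing in $\alpha$, so $\tau_\alpha\le\tau$.

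For the last inequality, mark each bush $B$ independently with probability $R_B/(2K\lambda)$. Leave the union of the marked bushes free, and set all other vertices to independent uniform values. (Kandiros et al. (2024) use similar random marking for experiments under network interference.)

Fix a row $(B,p)$. The probability that some marked bush meets $\mathrm{Pa}(B)$ is at most $K\lambda/(2K\lambda)=1/2$, and this event is independent of the mark of $B$. So $B$ is free and its parents are set to $p$ with probability at least

$$\frac{R_B}{2K\lambda}\cdot\frac12\cdot\frac1{R_B}=\frac1{4K\lambda}.$$

The statement about adaptive collectors is proved in the Appendix. □

In particular, suppose the in-degree is at most $d$ and C-components have at most $\ell$ vertices. Then $\lambda\le2^{\ell-1}q^{d\ell}$, so $\tau$ is bounded independently of $n$ and of the out-degree.

### Simulation for Every Sample Size

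Lemma 4 needs $N$ to be large compared with $S$, which can be exponential in $n$ even when $\tau$ is small (Example 2). The next theorem has no such requirement. For $0<\varepsilon<1$, put

$$\Gamma(\varepsilon)=\min\Big\{2n\lceil3\ln(1/\varepsilon)\rceil,\ \lceil\ln(nK/\varepsilon)\rceil^{K}\Big\}.$$

**Theorem 6.** *For every $G$ and $I$, a supply of $R_B\Gamma(\varepsilon)$ cards of each bush yields a sample within total variation distance $\varepsilon$ of $P_I$, in every model. Consequently, for all $N\ge1$ and $0<\delta<1$, an optimal design simulates $N$ runs with error $\delta$ over $\mathcal M_0$ using*

$$O\Big(\tau\,\big(N\,\Gamma(\delta/(2N))+\ln(4n\lambda/\delta)\big)\Big)$$

*units. The implied constant is absolute.*

*Proof.* The second statement follows from the first and Lemma 3, using fresh cards for each run. By Lemma 2, it suffices to sample approximately from $\Pi$. We give one sampler for each term of $\Gamma$.

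*First sampler.* Start from any consistent tuple. In one step, form a list for each $B\in\mathcal B$ from its current word and $2nR_B$ fresh cards. Among all ways of choosing one position in each list, pick uniformly one that gives a consistent tuple, and move to that tuple.

This step preserves $\Pi$. Suppose the current tuple has law $\Pi$, and place its words at uniform positions in the lists. By (4), the joint law of lists and positions is proportional to the product of $\pi$ over all list entries, times the indicator that the positions give a consistent tuple. Given the lists, the positions are therefore uniform among the consistent choices.

Now fix consistent tuples $\mathbf z$ and $\mathbf z'$, and let $k=|\mathcal B|$. Starting from $\mathbf z$, condition on $\mathbf z'$ occupying specified fresh positions. Let $Z$ be the number of consistent choices.

Consider a choice that uses other fresh cards exactly for the bushes in $\mathcal J\subseteq\mathcal B$. It is consistent with probability at most $\prod_{B\in \mathcal J}R_B^{-1}$. Indeed, when letters are revealed in slot order, each input of these cards is uniform, while its required value is already determined. Hence $\mathbb EZ\le(2n+2)^k$. Summing over the positions of $\mathbf z'$ and applying Jensen's inequality to $1/Z$ gives

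$$\Pr[\mathbf z\to\mathbf z']\ge\frac{\prod_{B}2nR_B\,\pi(z'_B)}{(2n+2)^k}\ge\frac{\Pi(\mathbf z')}e .$$

After $j$ steps, the distance to $\Pi$ is therefore at most $(1-1/e)^j$. Take $j=\lceil3\ln(1/\varepsilon)\rceil$.

*Second sampler.* Number the input slots $1,\dots,b$ in order, so that $b\le nK$. Let $L=q\lceil\ln(nK/\varepsilon)\rceil$ and $\epsilon_0=(1-1/q)^L\le\varepsilon/(nK)$. Give each $B\in\mathcal B$ an array of $L^{|\mathrm{Pa}(B)|}$ cards, with one coordinate in $[L]=\{1,\dots,L\}$ for each of its input slots. An index $a\in[L]^b$ then selects a tuple $\mathbf z_0(a)$.

For $t=1,\dots,b$ and $a\in[L]^{b-t}$, define

$$\mathbf z_t(a)=\mathbf z_{t-1}(j,a),$$

where $j$ is least such that $\mathbf z_{t-1}(j,a)$ has the required letter in input slot $t$. If there is no such $j$, take $j=1$. The output is $\mathbf z_b$.

We claim that, for each fixed $a$, the letters of $\mathbf z_t(a)$ before input slot $t+1$ are within distance $t\epsilon_0$ of those of the ideal run. For $t=b$ this refers to all letters. The claim is immediate for $t=0$.

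For the induction step, let $\mathcal F$ consist of all letters, of all cards, in slots before input slot $t$. Then $\mathcal F$ determines which cards form the $L$ candidates $\mathbf z_{t-1}(j,a)$, and which letter each candidate requires. The candidates use distinct cards of the bush containing slot $t$, because their indices differ in coordinate $t$. Given $\mathcal F$, their letters in that slot are thus independent and uniform.

It follows that the vector of match indicators is independent of $\mathcal F$, and that it contains a match with probability $1-\epsilon_0$. Condition on any such vector containing a match. This fixes $j$ without changing the law of the earlier letters of $\mathbf z_{t-1}(j,a)$, and slot $t$ is now correct. No later letter has been inspected, so the outputs up to the next input slot have their ideal conditional laws. This proves the claim, and $b\epsilon_0\le\varepsilon$. □

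### Estimating Causal Effects

A *query* is a pair $(I,E)$ with $E\subseteq\Sigma^V$, and its answer is $P_I(E)$. The data are collected without knowledge of the query. Guarantees must hold for every query and every model in $\mathcal M_0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 7.** *Fix $G$ and $\beta\in(0,1)$. Let $m(\varepsilon)$ be the least number of units, over all designs, from which each query can be answered within $\varepsilon$ with probability at least $1-\beta$. As $\varepsilon\to0$,*

$$m(\varepsilon)=(1+o(1))\ \tau(G)\ \frac{\big(\Phi^{-1}(1-\beta/2)\big)^2}{4\varepsilon^2}.$$

*Proof.* Put $N_0=(\Phi^{-1}(1-\beta/2))^2/(4\varepsilon^2)$ and fix $\eta>0$. Consider the frequency of $E$ in $\lceil(1+\eta)N_0\rceil$ runs of $I$. Its worst-case probability of erring by more than $\varepsilon$ has upper limit less than $\beta$. This follows from the Berry–Esseen theorem when $P_I(E)$ is bounded away from $0$ and $1$, and from Chebyshev's inequality otherwise. By Theorem 1, these runs can be simulated at rate $(1+\eta)\tau$ with vanishing error. Letting $\eta\to0$ gives the upper bound. The lower bound is in the Appendix. □

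**Theorem 8.** *Let $G$ be any causal graph, and let $0<\varepsilon<1$.*

*(a) For $0<\beta\le1/3$, any $J$ queries can be answered simultaneously within $\varepsilon$, with probability at least $1-\beta$, from*

$$O\Big(\tau\,\big(\Gamma(\varepsilon/2)\,\varepsilon^{-2}\ln(J/\beta)+\ln(n\lambda/\beta)\big)\Big)$$

*units of an optimal design.*

*(b) Suppose that an adaptive collector of length $m$ allows each query to be answered within $\varepsilon$ with probability at least $2/3$. If $\varepsilon\le1/(6q)$, then $m\ge\max_BR_B/(81q\varepsilon^2)$. If $\varepsilon\le2^{-K}/(6q)$, then $m\ge\lambda/(81q\varepsilon^2)$.*

*Proof.* For (a), use Lemma 3 with error $\beta/2$ to obtain $\lceil2\varepsilon^{-2}\ln(4J/\beta)\rceil$ batches, each with $R_B\Gamma(\varepsilon/2)$ cards of every bush. For each query, Theorem 6 turns these same batches into independent samples with bias at most $\varepsilon/2$. Apply Hoeffding's inequality and a union bound. Part (b) is proved in the Appendix. □

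**Corollary 8.1.** *Fix $q$ and a class of causal graphs. The following are equivalent.*

1. *$\lambda(G)$ is bounded by a polynomial in $n$.*
2. *Some design answers each query within $\varepsilon$, with probability $2/3$, from $\mathrm{poly}(n,1/\varepsilon)$ units.*
3. *Some adaptive collector does so.*

*Proof.* Theorems 5 and 8(a) give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Assume 3. The first bound of Theorem 8(b), at $\varepsilon=1/(6q)$, shows that $2^K\le\mathrm{poly}(n)$. The second bound, at $\varepsilon=2^{-K}/(6q)$, then shows that $\lambda\le\mathrm{poly}(n)$. □

There are at most $(2q+1)^n$ probabilities of the form $\Pr[y\mid do(x)]$. Under condition 1, polynomially many units therefore estimate all of them simultaneously.

For bounded alphabet, in-degree and C-component size, Theorem 8(a) selects an $\varepsilon$-optimal intervention for a binary reward among $J\ge2$ candidates, with probability $2/3$, from $\varepsilon^{-2}\log J\cdot\mathrm{polylog}(n/\varepsilon)$ units. The regret bound in Theorem 1 of Sawarni et al. (2023), for graphs without confounding, corresponds to $\tilde O(n\,\varepsilon^{-2}\log J)$ units.

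## Summary and Discussion

For a known causal graph, the asymptotic price of collecting data non-adaptively, before the question is known, is exactly the fractional intervention cover number. The same number gives the exact leading constant in the sample size for estimating causal effects. Neither a positivity margin nor adaptive collection lowers the simulation rate by more than a factor $4K$.

Several questions remain open. We locate the optimal rate of adaptive collectors only between $\lambda$ and $\tau_\alpha$. The samplers of Theorem 6 can take exponential time, so Corollary 8.1 concerns samples and not computation. We also do not know whether $\Gamma$ can be made polylogarithmic for all graphs.

## Appendix: Proof of Theorem 1 and the Lower Bounds

*Achievability, Theorem 1, $\alpha=0$.* Choose $\eta\in(0,1)$ with $1+4\eta<r\,c_0(w)$, and let $t=\lceil\eta N\rceil$. For large $N$, Lemma 3 with $\delta=1/N$ turns $\lceil rN\rceil$ units into $R_B(N+3t)$ cards of each bush. Lemma 4 then gives error $O(N^{-1/2})$, uniformly over models and protocols. □

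*Achievability, Theorem 1, $\alpha>0$.* Here no prefix is rare, and plain queues suffice. Let $c=c_\alpha(w)$. Form a queue for each bush $B$ and each prefix $h$ whose next position is an output. It receives the next letter from every unit in which $B\in C(V\setminus X)$ and the word $v_{B\cup\mathrm{Pa}(B)}$ begins with $h$.

By (1), the conditional law of that letter, given the intervention and all earlier variables, is $\pi(\cdot\mid h)$. As with the piles, the units can therefore be generated from independent infinite queues, of which they reveal initial segments. Performing the ideal runs with letters taken from these queues is exact unless a revealed segment runs out.

Choose $p$ extending the inputs of $h$. Each free variable takes each value with conditional probability at least $\alpha$. So under an intervention that informs $(B,p)$, the word begins with $h$ with probability at least $Q(h)\alpha^{|\mathrm{Pa}(B)\setminus X|}$. Each unit thus adds to the queue with probability at least $cQ(h)$.

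By (∗), each run takes a letter from the queue with conditional probability at most $Q(h)$. Since $rc>1$ and $Q(h)\ge\alpha^n$, the Azuma–Hoeffding inequality bounds the probability of a shortage by $e^{-\Omega(N)}$, uniformly over models and protocols. There are finitely many queues. □

All our lower bounds use models that hide one parameter in a single row.

**Lemma 9.** *Fix a row $(B,p)$, a set $A'\subseteq A(B)$, and distributions $\mu_j\ge\alpha$ on $\Sigma$ for $j\notin B\cup A'$. Let $P^0_I$ make the free variables independent, uniform on $B\cup A'$ and with laws $\mu_j$ elsewhere. Put*

$$Y=\sum_{i\in B}v_i\bmod q,\qquad\chi(I,v)=\mathbf 1[B\cap X=\emptyset,\ A'\subseteq X,\ v_{\mathrm{Pa}(B)}=p].$$

*There is $\sigma\in(0,1]$ such that, for each distribution $\rho$ on $\Sigma$, some model in $\mathcal M_\alpha$ satisfies*

$$P_I^\rho(v)=P_I^0(v)\,\big[1+\sigma\,\chi(I,v)\,(q\rho(Y)-1)\big]\quad\text{for all }I,v.\tag{5}$$

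*For $\alpha=0$ we may take $\sigma=(1-1/q)^{|A'|}$.*

*Proof.* Each vertex $j\notin B\cup A'$ ignores its causes and has law $\mu_j$.

For $j\in A'$, choose a bi-directed edge $e_j$ from $j$ to $B$, and put a uniform $W_j\in\Sigma$ on it. Let

$$\kappa_j=\alpha+(1-q\alpha)\mathbf 1[v_j=W_j],\qquad g_j=\begin{cases}1&\text{if }W_j\ne p_j,\\[2pt]-\dfrac{(q-1)\alpha}{1-(q-1)\alpha}&\text{if }W_j=p_j.\end{cases}$$

Direct calculation gives

$$\mathbb E\kappa_j=\frac1q,\qquad\mathbb E[g_j\,\kappa_j(p_j\mid W_j)]=0,\qquad\bar g:=\mathbb Eg_j=\frac{q-1}q\cdot\frac{1-q\alpha}{1-(q-1)\alpha}>0.$$

Orient a bi-directed spanning tree of $B$, and put independent uniform elements of $\Sigma$ on its edges. Let $\zeta_i$ be the sum over the edges entering $i$ minus the sum over those leaving $i$. At one vertex, add private noise of law $\rho$. The sum of the $\zeta_i$ then has law $\rho$, and $(\zeta_i)_{i\in B}$ is uniform given that sum. In particular, every proper subfamily is independent and uniform. For $i\in B$, let

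$$a_i=\gamma\prod_{j\in\mathrm{Pa}(\{i\})\setminus B}\mathbf 1[v_j=p_j]\prod_{j\in A':\ e_j\text{ ends at }i}g_j,\qquad\kappa_i=\frac{1+a_i\,(q\mathbf 1[v_i=\zeta_i]-1)}q .$$

If $\alpha=0$, take $\gamma=1$, so that $a_i\in\{0,1\}$. Otherwise take $\gamma\in(0,1]$ small enough that $\kappa_i\ge\alpha$.

Expand $\prod_{i\in B\setminus X}q\kappa_i$ and average over $\zeta$. Every term indexed by a nonempty proper subset of $B$ vanishes. The empty term gives $P_I^0$. The term indexed by $B$ is present only if $B\cap X=\emptyset$, and it equals $(q\rho(Y)-1)\prod_{i\in B}a_i$.

This term vanishes unless $v_{\mathrm{Pa}(B)}=p$. In that case, averaging over $W_j$ contributes $\bar g$ if $j\in X$. If $j\notin X$, it contributes $\mathbb E[g_j\kappa_j(p_j\mid W_j)]=0$. This proves (5) with $\sigma=\gamma^{|B|}\bar g^{|A'|}$. □

By (5), a unit depends on $\rho$ only through $Y$, and only when $\chi=1$. In that case $Y$ has law $(1-\sigma)/q+\sigma\rho$. A uniform $\rho$ gives $P^0$.

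For $0<u<\sigma$, let $\rho_u$ be obtained from the uniform law by moving mass $u/(\sigma q)$ from $1$ to $0$. For a design or an adaptive collector, let $T$ count the units with $\chi=1$. The chain rule for relative entropy gives

$$\mathrm{KL}\big(\text{data under }P^0\ \big\|\ \text{data under }P^{\rho_u}\big)=\frac{\mathbb E^0[T]}q\,\ln\frac1{1-u^2}.\tag{6}$$

**Lemma 10.** *Fix the choices in Lemma 9. Suppose that, along a sequence $N\to\infty$, the collected data simulate $N$ runs over $\mathcal M_\alpha$ with error tending to zero. Then $\liminf\mathbb E^0[T]/N\ge1$.*

*Proof.* Simulate $N$ runs of $do(\mathrm{Pa}(B)=p)$, and take $u=N^{-1/2}$. Consider the number of runs with $Y=0$ minus the number with $Y=1$, divided by $\sqrt{2N/q}$. By the central limit theorem, its law tends to $\mathcal N(0,1)$ under $P^0$ and to $\mathcal N(\sqrt{2/q},1)$ under $P^{\rho_u}$. The simulated statistic has the same limits.

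The relative entropy of these two limits is $1/q$. Relative entropy does not increase under a randomized map, and it is lower semicontinuous under weak convergence. So the lower limit of (6) is at least $1/q$, which is the claim. □

*Converse, Theorem 1.* Choose a row that attains $c_\alpha(w)$. In Lemma 9, take $A'=A(B)$, and take $\mu_j(p_j)=\alpha$ for $j\in\mathrm{Pa}(B)\setminus A(B)$. Under $I$, the probability of $\chi=1$ is then $\alpha^{|\mathrm{Pa}(B)\setminus X|}$ if $I$ informs the row, and zero otherwise. Hence $\mathbb E^0[T]=\lceil rN\rceil\,c_\alpha(w)$. By Lemma 10, an achievable rate satisfies $r\,c_\alpha(w)\ge1$. □

*Adaptive collectors, Theorem 5.* Fix a vertex $i$ that attains $\lambda$. For each of the $\lambda$ rows with $i\in B$, take $A'=A(B)$ and take every $\mu_j$ uniform. The distributions $P^0_I$ are then the same for all these rows. A unit has $\chi=1$ for at most one of them, because $B$ must be the member of $C(V\setminus X)$ containing $i$, and $p$ is read from $v$. So for any collector of length $m$, some row satisfies

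$$\mathbb E^0[T]\le m/\lambda.\tag{7}$$

With $m=\lceil rN\rceil$, one row satisfies (7) for infinitely many $N$. Lemma 10 then gives $r\ge\lambda$. □

*Lower bound, Theorem 7.* We use the following case of the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). For any estimators $\hat\theta_k$ based on $k$ tosses of a coin of bias $\theta$, and any $a>0$,

$$\liminf_{k\to\infty}\ \sup_\theta\ \Pr\Big[|\hat\theta_k-\theta|>\frac a{2\sqrt k}\Big]\ge2(1-\Phi(a)).$$

Given a design, choose a row that attains $c=c_0(w)\le1/\tau$. Apply Lemma 9 with $\alpha=0$, $A'=\emptyset$, $\mu_j(p_j)=0$ for $j\in\mathrm{Pa}(B)$, and $\rho=\mathrm{Bernoulli}(\theta)$. Then $\sigma=1$, and the query $(do(\mathrm{Pa}(B)=p),\{Y=1\})$ has answer $\theta$. The $m$ units can be generated from $\mathrm{Bin}(m,c)$ tosses of the coin.

Fix $\eta\in(0,1/2)$, and suppose that $m\le(1-2\eta)\tau N_0$ along a sequence $\varepsilon\to0$. With probability tending to one, $\lfloor(1-\eta)N_0\rfloor$ tosses suffice to generate the units. Taking $a=\sqrt{1-\eta}\,\Phi^{-1}(1-\beta/2)$ shows that the worst-case failure probability eventually exceeds $\beta$. □

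*Proof of Theorem 8(b).* Use Lemma 9 with $\alpha=0$, uniform $\mu_j$, and $u=3q\varepsilon$. In both cases below, $u\le\sigma/2\le1/2$.

The answers to the query $(do(\mathrm{Pa}(B)=p),\{Y=0\})$ under $P^0$ and $P^{\rho_u}$ differ by $3\varepsilon$. The two laws of the data must therefore be at total variation distance at least $1/3$. By Pinsker's inequality, (6) is at least $2/9$. Since $\ln\frac1{1-u^2}\le2u^2$, it follows that

$$\mathbb E^0[T]\ge\frac1{81q\varepsilon^2}.$$

For the first bound, fix $B$ and take $A'=\emptyset$, so that $\sigma=1$. Each unit has $\chi=1$ for at most one $p$, so some $p$ has $\mathbb E^0[T]\le m/R_B$. For the second bound, take $A'=A(B)$, so that $\sigma\ge2^{-K}$, and use the row given by (7). □
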